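\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\sP{\mathsf{P}}
\def\sQ{\mathsf{Q}}

\begin{document}

\title{\bf A Random Lifting That Doubles\\
the Parameter of the O'Connell Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The O'Connell process is an $N$-particle diffusion which deforms the
noncolliding Brownian motion by a length $a>0$, the temperature of the
associated directed polymer. We ask when the process with parameter $a$
can be sampled from the process with parameter $b$ by a Markov kernel
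that is the same for all drift vectors, both processes being started
from O'Connell's entrance law. This is equivalent to writing the
class-one Whittaker function of index $a\nu$ as a positive mixture of
those of index $b\nu$. We prove that such a kernel exists for every $N$
if $a=2b$, and that none exists if $a/b$ is a non-integer smaller than
$N-1$. Hence, for $N\ge3$, the smallest factor by which the parameter can
be raised is exactly two. For $N=2$ every ratio $a/b\ge1$ is possible,
and for $N=3$ every integer ratio is. The doubling kernel is obtained
from alternating forms over the $p$-adic integers, through a Markov
chain on involutions and a $q\to1$ limit of $q$-Whittaker measures.

\vskip 0.4cm
\noindent{\bf Keywords}
O'Connell process $\cdot$ Geometric lifting $\cdot$
Whittaker functions $\cdot$ Intertwining $\cdot$
Comparison of experiments $\cdot$ Hall--Littlewood functions $\cdot$
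Gindikin set
\end{abstract}

\section{Introduction}
\subsection{Background}

Fix $N\ge2$. For $\nu\in\C^N$ and $x\in\R^N$, the class-one Whittaker
function is given by Givental's integral
\begin{equation}
\psi_\nu(x)=\int\exp\Big(\nu\cdot w(T)
-\sum_{1\le l\le j<N}\big(e^{T_{j+1,l}-T_{j,l}}
+e^{T_{j,l}-T_{j+1,l+1}}\big)\Big)\,dT .
\label{Giv}
\end{equation}
Here $T=(T_{j,l})_{1\le l\le j\le N}$ runs over the real arrays with
$T_{N,l}=x_l$, and $w_j(T)=\sum_lT_{j,l}-\sum_lT_{j-1,l}$. For $a>0$ put
$$
\psi^a_\nu(x)=\psi_{a\nu}(x/a).
$$
The O'Connell process $X^a(t)$, $t>0$, with parameter $a$ and drift
$\nu\in\R^N$ is the diffusion generated by
$\frac12\Delta+\nabla\log\psi^a_\nu\cdot\nabla$ \cite{OCo12}. We always
start it from the entrance law constructed in \cite{OCo12}, so that the
law of $X^a(t)$ is
\begin{equation}
\cP^{\nu,a}_t(dx)=e^{-t|\nu|^2/2}\,\psi^a_\nu(x)\,\vartheta^a_t(x)\,dx .
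\label{law}
\end{equation}
The function $\vartheta^a_t$, recalled in Section \ref{sec:pre}, does
not depend on $\nu$. Up to an additive constant, $X^a_N(t)$ is
distributed as $a$ times the logarithm of the partition function of the
O'Connell--Yor polymer at temperature $a$.

Katori \cite{Kat12} studied this family as a \emph{geometric lifting} of
the noncolliding Brownian motion, which is recovered as $a\to0$.
(Our $\nu$ is his $\widehat\nu$.) He rewrote a Fredholm determinant of
Borodin and Corwin \cite{BC14} so that $a$ enters only through one
function in the kernel. In that formula, and in the signed determinantal
measures found later \cite{IS16,CC24}, changing $a$ is an operation on
formulas. We ask whether it can be performed on the particles.

\begin{quote}
Suppose that we observe $X^b(t)$ and do not know the drift. Can we
produce, with the help of additional randomness, an exact sample of
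$X^a(t)$ with the same drift?
\end{quote}

We call a Markov kernel which does this a \emph{random lifting} from $b$
to $a$. If one exists, then $X^b(t)$ is at least as informative about
$\nu$ as $X^a(t)$ in the sense of Blackwell \cite{Bla53}. Since a larger
parameter blurs the order of the particles over a longer distance, one
might expect a random lifting whenever $a>b$. This is true for two
particles and false for three or more.

\subsection{Main Results}

Write $\Sigma x=x_1+\dots+x_N$ and $H=\{x\in\R^N:\Sigma x=0\}$. The
hyperplane $H$ and its translates carry the Euclidean measure. The
Sklyanin density is
$$
s_N(u)=\frac1{(2\pi)^NN!}\prod_{j<l}
\frac{(u_l-u_j)\sinh\pi(u_l-u_j)}{\pi},\qquad u\in\R^N .
$$
We first reformulate the question. Condition (C) says that a lifting at
one time can be extended along the path without looking into the future.

\begin{prop}\label{prop:equiv}
For $a,b>0$ the following conditions are equivalent.
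\begin{itemize}
\item[\rm(A)] For some $t>0$ there is a Markov kernel $M$ such that
$\cP^{\nu,b}_tM=\cP^{\nu,a}_t$ for all $\nu\in\R^N$.
\item[\rm(B)] There is a positive kernel $R(x,dy)$ such that, for
Lebesgue almost every $x$,
\begin{equation}
\psi^a_\nu(x)=\int_{\R^N}R(x,dy)\,\psi^b_\nu(y)
\quad\mbox{for all }\nu\in\R^N .
\label{mix}
\end{equation}
\item[\rm(C)] For all $0<t_1<\dots<t_m$ there are Markov kernels
$M,L_2,\dots,L_m$, not depending on $\nu$, with the following property.
Draw $\xi_1$ from $M(X^b(t_1),\cdot)$ and $\xi_j$ from
$L_j(\xi_{j-1},X^b(t_j);\cdot)$, using fresh randomness each time. Then,
for every $\nu\in\R^N$, $(\xi_1,\dots,\xi_m)$ has the law of
$(X^a(t_1),\dots,X^a(t_m))$.
\end{itemize}
If they hold and $a>b$, then for almost every $x$ the measure
$R(x,\cdot)$ is carried by $x+H$ and has there the density
\begin{equation}
2\pi\int_H\psi^a_{iu}(x)\,\psi^b_{-iu}(y)\,s_N(bu)\,du .
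\label{spec}
\end{equation}
This integral converges absolutely and is continuous in $(x,y)$.
\end{prop}

By scaling, (B) depends only on $a/b$. Let $\cG_N\subset(0,\infty)$ be
the set of ratios for which it holds. It contains $1$, and it is closed
under multiplication because liftings can be composed. The next two
theorems are the main results.

\begin{thm}\label{thm:double}
For every $N\ge2$ we have $2\in\cG_N$. Consequently $\cG_N$ contains
$1,2,4,8,\dots$.
\end{thm}

\begin{thm}\label{thm:gap}
For every $N\ge2$ we have
$\cG_N\subset\{1,2,\dots,N-2\}\cup[N-1,\infty)$.
\end{thm}

For two and three particles we can construct more liftings.

\begin{prop}\label{prop:small}
$\cG_2=[1,\infty)$, and $\cG_3$ contains every positive integer.
\end{prop}

We add three comments.
\begin{description}
\item[(i)] For $N\ge3$ there is no random lifting if $b<a<2b$, and there
is one if $a=2b$. For $N\ge4$ there is again none if $2b<a<3b$. Thus
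existence is not monotone in the temperature.

\item[(ii)] Theorem \ref{thm:double} is a duplication formula with a
positive kernel for the index of Whittaker functions. With (\ref{spec})
it gives, for every $N$,
$$
\int_H\psi_{2iu}(x)\,\psi_{-iu}(y)\,s_N(u)\,du\ge0
\quad\mbox{for all }x,y\in\R^N .
$$

\item[(iii)] We do not determine $\cG_N$ completely for $N\ge3$. In
particular we do not know whether $3\in\cG_N$ for $N\ge4$, or whether
$\cG_3$ contains a non-integer.
\end{description}

The closest earlier results known to us are the following. O'Connell
\cite[Corollary 6.2]{OCo12} proved a positive product formula for
Whittaker functions, in which the index is not changed. The set in
Theorem \ref{thm:gap} is, apart from $0$, the Gindikin set of the cone
of positive Hermitian $N\times N$ matrices. Sets of this kind also
restrict positive Sonine formulas in Dunkl theory \cite{RV21} and govern
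the total positivity of stable semigroups \cite{Sim16}.

On the discrete side, the transition coefficients between
Hall--Littlewood functions with two different parameters were studied
recently in \cite{BDHT26,Bha26}. These papers give tableau formulas for
special shapes, and \cite{BDHT26} proves positivity for all shapes when
the smaller parameter is a nonnegative integer. We need positivity for
all shapes and for the parameters $q^2$ and $q$, with $q$ close to $1$
(Lemma \ref{lem:HL}). When $1/q$ is a prime, this follows from the work
of Hironaka and Sato \cite{HS88}, which was put in probabilistic form by
Shen and Van Peski \cite{SVP24}. We pass to real $q$ by galleries, as
Schwer \cite{Sch06} did for Hall--Littlewood structure constants. The
Markov chain which appears is an affine version of the Hecke algebra
action on perfect matchings; see \cite{RV13}.

Section \ref{sec:pre} collects the known facts that we use. Proposition
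\ref{prop:equiv} is proved in Section \ref{sec:equiv}, Theorem
\ref{thm:double} in Section \ref{sec:double}, Theorem \ref{thm:gap} in
Section \ref{sec:gap}, and Proposition \ref{prop:small} in Section
\ref{sec:small}.

\section{Whittaker Functions and the O'Connell Process}\label{sec:pre}
\subsection{Properties of Class-One Whittaker Functions}

The function $\psi_\nu(x)$ is entire and symmetric in $\nu$. Put
$\1=(1,\dots,1)$. From (\ref{Giv}) we have
$|\psi^a_\nu|\le\psi^a_{\Re\nu}$ and
\begin{equation}
\psi^a_{\nu+c\1}(x)=e^{c\Sigma x}\psi^a_\nu(x),\qquad
\psi^a_\nu(x+c\1)=e^{c\Sigma\nu}\psi^a_\nu(x).
\label{shift}
\end{equation}
The same formula shows that
\begin{equation}
\phi^a_\nu(x):=\frac{\psi^a_\nu(x)}{\psi^a_0(x)}
=\int_{\R^N}e^{\nu\cdot w}\,\omega^a_x(dw)
\label{DH}
\end{equation}
for a probability measure $\omega^a_x$, and that
$\psi_\nu(x)=\psi_{-\nu}(-x_N,\dots,-x_1)$.

The Baxter kernel is
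$$
\cB_s(x,x')=\exp\Big(s(\Sigma x'-\Sigma x)
-\sum_{j=1}^Ne^{x'_j-x_j}-\sum_{j=1}^{N-1}e^{x_j-x'_{j+1}}\Big).
$$
For real $s$ and $\nu$ such that the arguments of the Gamma functions
are positive,
\begin{align}
\int\cB_s(x,x')\psi_\nu(x')\,dx'
&=\psi_\nu(x)\prod_{j=1}^N\Gamma(s+\nu_j),\label{B1}\\
\int\cB_s(x',x)\psi_\nu(x')\,dx'
&=\psi_\nu(x)\prod_{j=1}^N\Gamma(s-\nu_j).\label{B2}
\end{align}
For (\ref{B1}) see \cite{GLO08} or \cite[Corollary 3.8]{ABO23}; equation
(\ref{B2}) is its reflection. We also use the difference equation in the
index \cite{Bab03}, which is the reflection of \cite[(2.6)]{Kat12}. If
$\delta_j$ is the $j$-th unit vector and the $\nu_j$ are distinct, then
\begin{equation}
e^{x_N}\psi_\nu(x)=\sum_{j=1}^N
\frac{\psi_{\nu+\delta_j}(x)}{\prod_{l\ne j}(\nu_j-\nu_l)} .
\label{dual}
\end{equation}

\begin{lem}\label{lem:decay}
For $0<\theta<\pi/2$ there is a locally bounded function $C_\theta$ such
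that
$|\psi_{iu}(x)|\le C_\theta(x)\exp(-\theta\sum_{j<l}|u_j-u_l|)$
for all $u,x\in\R^N$.
\end{lem}
\begin{proof}
By symmetry we may assume $u_1\ge\dots\ge u_N$. In (\ref{Giv}) shift
$T_{j,l}$ by $i(N-j)\theta'$, with $\theta'$ increasing from $0$ to
$\theta$. Each exponential in the sum keeps a real part of at least
$\cos\theta$ times its modulus. This justifies the shift and gives a
locally bounded majorant. At the end $w_j$ has been shifted by
$i(N+1-2j)\theta$, which produces the factor
$\exp(-\theta\sum_{j<l}(u_j-u_l))$.
\end{proof}

\subsection{Transition Density and Entrance Law}

Let $Q^a_t(x,y)>0$ be the transition density of Brownian motion in
$\R^N$ killed at rate $a^{-2}\sum_{j<N}e^{-(x_{j+1}-x_j)/a}$. The
following facts are from \cite{OCo12}; see also
\cite[Section 2]{Kat12}. We have
\begin{align}
Q^a_t(x,y)&=\int_{\R^N}e^{-t|u|^2/2}\,\psi^a_{iu}(x)\,
\psi^a_{-iu}(y)\,s_N(au)\,du,\label{Q}\\
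\vartheta^a_t(y)&=\int_{\R^N}e^{-t|u|^2/2}\,
\psi^a_{-iu}(y)\,s_N(au)\,du .\nonumber
\end{align}
The transition density of $X^a$ is
$e^{-t|\nu|^2/2}Q^a_t(x,y)\psi^a_\nu(y)/\psi^a_\nu(x)$. Both this
density and (\ref{law}) have total mass one, so for $\nu\in\R^N$
\begin{equation}
Q^a_t\psi^a_\nu=e^{t|\nu|^2/2}\psi^a_\nu,\qquad
\int\vartheta^a_t(x)\psi^a_\nu(x)\,dx=e^{t|\nu|^2/2}.
\label{mass}
\end{equation}
Since $\vartheta^a_t=\vartheta^a_{t/2}Q^a_{t/2}>0$, the law (\ref{law})
is equivalent to Lebesgue measure.

\begin{lem}\label{lem:unique}
Let $m$ be a positive measure on $\R^N$ such that
$\widehat m(\nu)=\int\psi^b_\nu\,dm$ is finite for all $\nu\in\R^N$.
Then $\widehat m$ is entire, and $m$ is the vague limit as $t\to0$ of
the measures with densities
\begin{equation}
\int_{\R^N}e^{-t|u|^2/2}\,\widehat m(iu)\,\psi^b_{-iu}(y)\,s_N(bu)\,du .
\label{inv}
\end{equation}
In particular, the values of $\widehat m$ on $\R^N$ determine $m$.
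\end{lem}
\begin{proof}
By (\ref{DH}), $\widehat m$ is an everywhere finite Laplace transform of
a positive measure, so it is entire. By (\ref{Q}) and Fubini's theorem,
(\ref{inv}) is the density of $mQ^b_t$. If $f$ is continuous with
compact support, then $|f|\le C\psi^b_0$ for some $C$, and hence
$|Q^b_tf|\le C\psi^b_0$ by (\ref{mass}). As $Q^b_tf\to f$ pointwise,
dominated convergence gives $\int Q^b_tf\,dm\to\int f\,dm$.
\end{proof}

\subsection{$q\to1$ Limit}

For $0<q<1$ let $W_\mu(z;q)$ be the $q$-Whittaker function, that is, the
Macdonald function $P_\mu(z;q,0)$ \cite{Mac95}. In $N$ variables it
vanishes if $\mu$ has more than $N$ parts. The remaining ones have
nonnegative coefficients and form a basis of the symmetric polynomials.
For $\gamma>0$ define $G_\mu(\gamma;q)\ge0$ by
\begin{equation}
e^{\gamma(z_1+\dots+z_N)}=\sum_\mu G_\mu(\gamma;q)W_\mu(z;q).
\label{G}
\end{equation}
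The Plancherel $q$-Whittaker measure gives the mass
$e^{-N\gamma}G_\mu(\gamma;q)W_\mu(\1;q)$ to $\mu$.

Fix $t,a>0$. For $\varepsilon>0$ put $q=e^{-\varepsilon/a}$,
$\gamma=t/\varepsilon^2$, and
\begin{align*}
x^a_\varepsilon(\mu)_j&=\varepsilon(\mu_{N+1-j}-\gamma)
+a(2j-N-1)\log(\varepsilon/a),\qquad1\le j\le N,\\
\chi^a_\varepsilon(\mu;u)&=e^{-i\varepsilon\gamma\Sigma u}\,
\frac{W_\mu(e^{i\varepsilon u_1},\dots,e^{i\varepsilon u_N};q)}
{W_\mu(\1;q)},\qquad u\in\R^N .
\end{align*}
Note that $|\chi^a_\varepsilon|\le1$. We use two results of Borodin and
Corwin \cite[Section 4.1]{BC14} on the limit $\varepsilon\to0$. They are
stated there for $a=1$ and with the coordinates in reverse order; the
general case follows by scaling.
\begin{itemize}
\item[(Q1)] For fixed $u$,
$\chi^a_\varepsilon(\mu;u)-\phi^a_{iu}(x^a_\varepsilon(\mu))\to0$,
uniformly over those $\mu$ for which $x^a_\varepsilon(\mu)$ lies in a
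given compact set.
\item[(Q2)] Under the Plancherel $q$-Whittaker measure, the law of
$x^a_\varepsilon(\mu)$ converges weakly to $\cP^{0,a}_t$.
\end{itemize}

\section{Proof of Proposition \ref{prop:equiv}}\label{sec:equiv}

Clearly (C) implies (A). Assume (A), and disintegrate
$$
\cP^{0,b}_t(dy)M(y,dx)=\cP^{0,a}_t(dx)\Lambda(x,dy).
$$
By (\ref{law}), condition (A) says that for each $\nu$ we have
$\int\Lambda(x,dy)\phi^b_\nu(y)=\phi^a_\nu(x)$ for almost every $x$.
Outside one null set this holds for all rational $\nu$. It then holds
for all real $\nu$, because both sides are convex in $\nu$. Thus (B)
holds with
\begin{equation}
R(x,dy)=\psi^a_0(x)\,\Lambda(x,dy)/\psi^b_0(y).
\label{RL}
\end{equation}

Now assume (B), and put $R(x,\cdot)=0$ on the exceptional null set. We
claim that
\begin{equation}
\vartheta^a_tR=\vartheta^b_t,\qquad
(Q^a_sR)(x,\cdot)=(RQ^b_s)(x,\cdot)\quad\mbox{for almost every }x .
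\label{inter}
\end{equation}
Indeed, integrate against $\psi^b_\nu$ and use (\ref{mix}) and
(\ref{mass}). Both sides of the first identity give $e^{t|\nu|^2/2}$,
and both sides of the second give $e^{s|\nu|^2/2}\psi^a_\nu(x)$. So
Lemma \ref{lem:unique} applies.

We now use the coupling of Diaconis and Fill \cite{DF90}. Put
$s_j=t_j-t_{j-1}$. By (\ref{inter}) there are Markov kernels $M$ and
$L_j$ such that
\begin{align*}
\vartheta^a_{t_1}(x)\,dx\,R(x,dy)&=\vartheta^b_{t_1}(y)\,dy\,M(y,dx),\\
Q^a_{s_j}(x,x')\,dx'\,R(x',dy)&=(RQ^b_{s_j})(x,dy)\,L_j(x,y;dx'),
\end{align*}
the second identity holding for almost every $x$. (All these measures
become finite after multiplication by $\psi^b_0(y)$.) The kernels do not
involve $\nu$. We show by induction that
$(\xi_1,\dots,\xi_j,X^b(t_j))$ has the law
\begin{equation}
e^{-t_j|\nu|^2/2}\,\vartheta^a_{t_1}(x^1)
\prod_{l=2}^jQ^a_{s_l}(x^{l-1},x^l)\;dx^1\cdots dx^j\;
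R(x^j,dy)\,\psi^b_\nu(y).
\label{joint}
\end{equation}
For $j=1$ this is the definition of $M$. By the Markov property of
$X^b$, replacing $X^b(t_j)$ with $X^b(t_{j+1})$ changes $t_j$ to
$t_{j+1}$ in the exponential and $R$ to $RQ^b_{s_{j+1}}$. The definition
of $L_{j+1}$ then gives (\ref{joint}) for $j+1$. Integrating out $y$ by
(\ref{mix}) proves (C).

Finally let $a>b$, and choose $\theta<\pi/2$ with $\theta(a+b)>\pi b$.
The density $s_N(bu)$ is at most a polynomial times
$\exp(\pi b\sum_{j<l}|u_j-u_l|)$. By Lemma \ref{lem:decay}, the
integrand of (\ref{spec}) therefore decays exponentially on $H$, locally
uniformly in $(x,y)$. Apply Lemma \ref{lem:unique} to $m=R(x,\cdot)$,
for which $\widehat m(iu)=\psi^a_{iu}(x)$. Split $u$ into its components
in $H$ and along $\1$. By (\ref{shift}), the density (\ref{inv}) equals
$$
\frac{e^{-(\Sigma x-\Sigma y)^2/2Nt}}{\sqrt{2\pi t}}\cdot
2\pi\int_He^{-t|u|^2/2}\psi^a_{iu}(x)\psi^b_{-iu}(y)s_N(bu)\,du .
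$$
As $t\to0$ the first factor converges to the Euclidean measure on $x+H$,
and the second converges locally uniformly to (\ref{spec}). \qed

\section{Proof of Theorem \ref{thm:double}}\label{sec:double}
\subsection{Alternating Forms and Hall--Littlewood Functions}

Let $\sP_\lambda(\cdot\,;q)$ and $\sQ_\lambda(\cdot\,;q)$ be the
Hall--Littlewood functions \cite[Chapter III]{Mac95}. For $0<q<1$ they
are positive multiples of each other. Define $c_{\mu\lambda}(q)$, for
partitions $\mu$ and $\lambda$ of the same size, by
$$
\sP_\lambda(x;q^2)=\sum_\mu c_{\mu\lambda}(q)\,\sP_\mu(x;q).
$$

\begin{lem}\label{lem:HL}
For $0<q<1$ we have $c_{\mu\lambda}(q)\ge0$, and
\begin{equation}
W_{\mu'}(z;q)=\sum_\lambda c_{\mu\lambda}(q)\,W_{\lambda'}(z;q^2),
\label{Wq}
\end{equation}
where the prime denotes the conjugate partition.
\end{lem}

\begin{proof}
The dual Cauchy identity \cite[VI (5.4)]{Mac95} states that
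$\sum_\lambda\sP_\lambda(x;q)W_{\lambda'}(z;q)=\prod_{j,l}(1+x_jz_l)$.
The right-hand side does not depend on $q$, and (\ref{Wq}) follows.
Next let $y=(y_1,\dots,y_m)$ with $m\ge\max(2,|\mu|)$. The Cauchy
identity \cite[III (4.4)]{Mac95} gives
$$
\sum_\lambda\sP_\lambda(x;q^2)\sQ_\lambda(y;q^2)
=\prod_{j,l}\frac{1-q^2x_jy_l}{1-x_jy_l}
=\sum_\mu\sP_\mu(x;q)\sQ_\mu(y,qy;q),
$$
and therefore
\begin{equation}
\sQ_\mu(y,qy;q)=\sum_\lambda c_{\mu\lambda}(q)\,\sQ_\lambda(y;q^2).
\label{Qq}
\end{equation}
We prove in three steps that the coefficients in (\ref{Qq}) are
nonnegative.

\medskip\noindent
{\it Step 1: $q=1/p$.}
Let $p$ be an odd prime and $n=2m$. Equip $\Q_p^n$ with the standard
alternating form $\langle\cdot,\cdot\rangle$. A sublattice
$L\subset\Z_p^n$ has \emph{type} $\mu$ if
$\Z_p^n/L\cong\bigoplus_j\Z/p^{\mu_j}\Z$. It has \emph{form type}
$\lambda$ if its Gram matrix has the elementary divisors
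$p^{\lambda_1},p^{\lambda_1},\dots,p^{\lambda_m},p^{\lambda_m}$. Let
$\pi_{\mu\lambda}$ be the probability that a uniformly chosen sublattice
of type $\mu$ has form type $\lambda$. We use the theorem of Hironaka
and Sato \cite{HS88} in its probabilistic form \cite{SVP24}: for
$q=1/p$,
\begin{equation}
\frac{\sP_\mu(y,qy;q)}{\sP_\mu(1,q,\dots,q^{2m-1};q)}
=\sum_\lambda\pi_{\mu\lambda}\,
\frac{\sP_\lambda(y;q^2)}{\sP_\lambda(1,q^2,\dots,q^{2m-2};q^2)} .
\label{HS}
\end{equation}
(The ratio on the right is the spherical function on alternating forms,
and the left-hand side is its eigenvalue under the averaging operator of
type $\mu$.)

The denominators in (\ref{HS}) are positive for $0<q<1$. It is thus
enough to show that $\pi_{\mu\lambda}$ is the value at $q=1/p$ of a
rational function which does not depend on $p$ and is nonnegative on
$(0,1)$. For then (\ref{HS}) is an identity of rational functions, and
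comparison with (\ref{Qq}) proves the lemma.

\medskip\noindent
{\it Step 2: sampling the sublattice.}
A \emph{frame} is a sequence $(e_j)_{j\in\Z}$ such that $e_1,\dots,e_n$
is a basis of $\Q_p^n$ and $e_{j+n}=pe_j$. It defines the \emph{chain}
of lattices $L_j=\sum_{l\ge j}\Z_pe_l$. Changes of frames and chains are
always extended by this periodicity. We use two kinds of moves on
chains.
\begin{itemize}
\item The shift replaces $(L_j)_j$ with $(L_{j+1})_j$.
\item The move $T_j$ replaces $L_{j+1}$ with one of the $p$ other
lattices strictly between $L_{j+2}$ and $L_j$, chosen uniformly. The new
lattice is $\Z_p(e_j+ce_{j+1})+L_{j+2}$, where $c$ is uniform in
$\{0,1,\dots,p-1\}$.
\end{itemize}
By the Iwahori--Bruhat decomposition \cite{IM65}, performing the moves
of a reduced word for an element $w$ of the extended affine symmetric
group produces a uniform chain among the $p^{\ell(w)}$ chains in
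relative position $w$ to the initial one.

Start from the chain of the standard basis. Choose a permutation $w$ of
$n$ letters with probability proportional to $q^{-\ell(w)}$, and perform
the moves of a fixed reduced word for it. This gives a uniform chain
with $L_1=\Z_p^n$. Then perform the moves of a fixed reduced word for
the translation by $\mu$. The final lattice $L_1$ has type $\mu$. Its
law is invariant under ${\rm GL}_n(\Z_p)$, so it is uniform among the
sublattices of that type. None of the words depends on $p$.

\medskip\noindent
{\it Step 3: a Markov chain on involutions.}
Let $\sigma$ be an involution of $\Z$ such that
$\sigma(j+n)=\sigma(j)-n$ and $\sigma(j)\not\equiv j$ for all $j$, where
congruences are modulo $n$. Call a frame \emph{$\sigma$-adapted} if
$\langle e_j,e_{\sigma(j)}\rangle$ is a unit of $\Z_p$ and
$\langle e_j,e_l\rangle=0$ for $l\not\equiv\sigma(j)$. We order the
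standard basis so that it is adapted to $\sigma(j)=n+1-j$. For an
adapted frame the Gram matrix of $e_1,\dots,e_n$ splits into $2\times2$
blocks whose valuations are determined by $\sigma$. Hence $\sigma$
determines the form type of $L_1$.

We carry an adapted frame through the moves. The shift changes $\sigma$
to $j\mapsto\sigma(j+1)-1$. Consider the move $T_j$ with outcome $c$.

If $\sigma(j)\equiv j+1$, replace $(e_j,e_{j+1})$ with
$(-e_{j+1},e_j+ce_{j+1})$. This frame defines the new chain and has the
same Gram matrix, so $\sigma$ is unchanged.

Otherwise $j,j+1,\sigma(j),\sigma(j+1)$ are distinct modulo $n$. Put
$f=e_{\sigma(j)}$ and $f'=e_{\sigma(j+1)}$, rescaled by units so that
$\langle e_j,f\rangle=\langle e_{j+1},f'\rangle=1$. Replace
$(e_j,e_{j+1},f,f')$ with
$$
\begin{array}{ll}
(e_{j+1},\ e_j+ce_{j+1},\ f,\ f'-cf)
&\mbox{if $\sigma(j)>\sigma(j+1)$ or $c=0$},\\[3pt]
(e_j,\ e_{j+1}+c^{-1}e_j,\ f-c^{-1}f',\ f')
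&\mbox{if $\sigma(j)<\sigma(j+1)$ and $c\ne0$}.
\end{array}
$$
In both cases the change of the first two vectors produces the new
chain. The change of the last two adds to one vector a $\Z_p$-multiple
of a vector with larger index, so it does not affect the chain.
Computing the four pairings between the first two and the last two
vectors shows that the second frame is $\sigma$-adapted and that the
first is $\tau_j\sigma\tau_j$-adapted, where $\tau_j$ is the periodic
transposition of $j$ and $j+1$.

So $\sigma$ evolves as a Markov chain. Under $T_j$ it stays fixed if
$\sigma(j)\equiv j+1$. If not, it moves to $\tau_j\sigma\tau_j$ with
probability $1$ when $\sigma(j)>\sigma(j+1)$ and with probability $q$
when $\sigma(j)<\sigma(j+1)$, and otherwise stays fixed. These rules,
and the choice of $w$ in Step 2, make sense for every $q\in(0,1)$. The
probability that the final involution has form type $\lambda$ is the
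required rational function.
\end{proof}

\subsection{Passage to the O'Connell Process}

Let $a=2b$ and fix $t>0$. With $q=e^{-\varepsilon/a}$ we have
$q^2=e^{-\varepsilon/b}$, while $\gamma=t/\varepsilon^2$ is the same for
both parameters. Give to a pair $(\mu,\lambda)$ of partitions with at
most $N$ parts the mass
$$
e^{-N\gamma}\,G_\mu(\gamma;q)\,c_{\mu'\lambda'}(q)\,W_\lambda(\1;q^2),
$$
which is nonnegative by Lemma \ref{lem:HL}. By (\ref{Wq}), the marginal
law of $\mu$ is the Plancherel $q$-Whittaker measure. Substituting
(\ref{Wq}) into (\ref{G}) gives
$\sum_\mu G_\mu(\gamma;q)c_{\mu'\lambda'}(q)=G_\lambda(\gamma;q^2)$, so
the marginal law of $\lambda$ is the Plancherel $q^2$-Whittaker measure.
Equation (\ref{Wq}) also gives
\begin{equation}
\E\big[\chi^b_\varepsilon(\lambda;u)\,\big|\,\mu\big]
=\chi^a_\varepsilon(\mu;u),\qquad u\in\R^N .
\label{cond}
\end{equation}

By (Q2) the pairs $(x^a_\varepsilon(\mu),x^b_\varepsilon(\lambda))$ are
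tight as $\varepsilon\to0$. Let $(X,Y)$ be a subsequential limit in law.
Then $X$ has the law $\cP^{0,a}_t$. Multiply (\ref{cond}) by
$f(x^a_\varepsilon(\mu))$, with $f$ bounded and continuous, and take
expectations. The functions $\chi_\varepsilon$ and $\phi_{iu}$ are
bounded by one and $\phi_{iu}$ is continuous. Tightness and (Q1)
therefore give
$$
\E\big[f(X)\phi^b_{iu}(Y)\big]=\E\big[f(X)\phi^a_{iu}(X)\big].
$$
Let $\Lambda(x,dy)$ be the conditional law of $Y$ given $X=x$. For
Lebesgue almost every $x$ we obtain
$\int\Lambda(x,dy)\phi^b_{iu}(y)=\phi^a_{iu}(x)$ for all rational $u$,
and then for all $u$ by continuity. By (\ref{DH}) this is an equality of
characteristic functions, so
$$
\omega^a_x=\int\Lambda(x,dy)\,\omega^b_y .
$$
Integrating $e^{\nu\cdot w}$ for real $\nu$ gives (\ref{mix}), with $R$
defined by (\ref{RL}). \qed

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

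The idea is to compute the moments of $e^{y_N}$ under a mixing measure
by means of (\ref{dual}). For a ratio below $N-1$ they decay too fast to
be the moments of a positive random variable.

Let $U$ be the set of $\nu\in(0,\infty)^N$ such that
$\nu_j-\nu_l\notin\Z$ for $j\ne l$. For a function $F$ on $U$ put
$$
DF(\nu)=\sum_{j=1}^N\frac{F(\nu+\delta_j)}{\prod_{l\ne j}(\nu_j-\nu_l)} .
$$
Write $h(\nu)=\prod_{j<l}(\nu_l-\nu_j)$ and
$(v)_m=v(v+1)\cdots(v+m-1)$. The following expansion is of a type
familiar from multiple hypergeometric series.

\begin{lem}\label{lem:power}
For $n\ge0$ and $\nu\in U$,
$$
D^nF(\nu)=n!\sum_{m}\kappa(m)F(\nu+m),\qquad
\kappa(m)=\frac{h(\nu+m)}{h(\nu)}
\prod_{j,l=1}^N\frac1{(1+\nu_j-\nu_l)_{m_j}},
$$
where the sum is over $m\in\Z_{\ge0}^N$ with $\Sigma m=n$.
\end{lem}
\begin{proof}
The case $n=0$ is trivial. Assume the formula for $n$ and apply it to
$DF$. Let $\Sigma m=n+1$ and $u=\nu+m$. For $m_j\ge1$,
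$$
\frac{\kappa(m-\delta_j)}{\kappa(m)}
=\prod_{l\ne j}\frac{u_j-1-u_l}{u_j-u_l}\;\prod_{l=1}^N(u_j-\nu_l).
$$
Hence the coefficient of $F(u)$ in $D^{n+1}F(\nu)$ is
$$
n!\sum_{j:\,m_j\ge1}\frac{\kappa(m-\delta_j)}{\prod_{l\ne j}(u_j-1-u_l)}
=n!\,\kappa(m)\sum_{j=1}^N
\frac{\prod_l(u_j-\nu_l)}{\prod_{l\ne j}(u_j-u_l)},
$$
the terms with $m_j=0$ being zero. The last sum is the sum of the
residues of $\prod_l(v-\nu_l)/(v-u_l)$, which equals
$\Sigma u-\Sigma\nu=n+1$.
\end{proof}

Suppose that $k\in\cG_N$ and $k<N-1$. We must show that $k$ is an
integer. Take $a=k$ and $b=1$, and put
$$
F_t(\nu)=e^{t|\nu|^2/2}\prod_{j=1}^N\Gamma(k\nu_j),\qquad
t\ge0,\quad\nu\in(0,\infty)^N .
$$
For $t>0$ let $g_t(x')=k^{-N}\int\vartheta^k_t(x)\cB_0(x/k,x'/k)\,dx$.
By (\ref{B1}) and (\ref{mass}), $F_t(\nu)=\int g_t\,\psi^k_\nu\,dx'$. By
(\ref{mix}), $F_t(\nu)=\int\psi_\nu\,dm_t$ for the positive measure
$m_t=g_tR$. Then (\ref{dual}) gives
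$$
D^nF_t(\nu)=\int e^{ny_N}\psi_\nu(y)\,m_t(dy),\qquad\nu\in U .
$$
Apply Jensen's inequality to the probability measure
$\psi_\nu\,dm_t/F_t(\nu)$ and let $t\to0$. Since $D^nF_t(\nu)$ is a
finite sum, we obtain for $F=F_0$
\begin{equation}
0\le\frac{DF(\nu)}{F(\nu)}\le
\Big(\frac{D^nF(\nu)}{F(\nu)}\Big)^{1/n},\qquad n\ge1 .
\label{Jensen}
\end{equation}

Fix $\nu\in U$, and let $C$ denote constants depending only on $\nu$,
$k$ and $N$. For $\Sigma m=n\ge1$ we have
$$
|h(\nu+m)|\le C^n,\quad
|(1+\nu_j-\nu_l)_{m_j}|\ge C^{-n}m_j!,\quad
\Gamma(k\nu_j+km_j)\le C^n(m_j!)^k .
$$
The second bound uses $\nu\in U$, and the third follows from Stirling's
formula. There are at most $N^n$ vectors $m$, and each satisfies
$\prod_jm_j!\ge N^{-n}n!$. Since $k<N$, Lemma \ref{lem:power} gives
$$
|D^nF(\nu)|\le C^n\,n!\,\max_m\prod_{j=1}^N(m_j!)^{k-N}
\le C^n(n!)^{k+1-N}.
$$
As $k<N-1$, the right-hand side of (\ref{Jensen}) tends to zero as
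$n\to\infty$. Thus $DF=0$ on $U$, that is,
$$
\sum_{j=1}^N\frac{r(\nu_j)}{\prod_{l\ne j}(\nu_j-\nu_l)}=0,
\qquad r(v)=\frac{\Gamma(kv+k)}{\Gamma(kv)} .
$$
Fix $\nu_2,\dots,\nu_N$ and vary $\nu_1$. This identity says that $r$
agrees with its Lagrange interpolation polynomial at
$\nu_2,\dots,\nu_N$ on a dense subset of $(0,\infty)$. So $r$ is a
polynomial. Since $r(v)\sim(kv)^k$ as $v\to\infty$, the number $k$ is an
integer. \qed

\section{Proof of Proposition \ref{prop:small}}\label{sec:small}
\subsection{Two Particles}

By Theorem \ref{thm:gap} it is enough to treat $\alpha=b/a\in(0,1)$,
which we do by subordination. Put $\zeta_a(x)=2e^{-(x_2-x_1)/2a}$. For
$N=2$, (\ref{Giv}) reads
\begin{equation}
\psi^a_\nu(x)=\frac1a\,e^{(\Sigma\nu)(\Sigma x)/2}
\int_\R e^{(\nu_1-\nu_2)v}\,e^{-\zeta_a(x)\cosh(v/a)}\,dv .
\label{N2}
\end{equation}
The modified Bessel function $K_\alpha$ satisfies
$\int_0^\infty e^{-r\cosh v}K_\alpha(r)\,dr
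=\pi\sinh(\alpha v)/(\sin(\pi\alpha)\sinh v)$
\cite[6.611.3]{GR07}. Multiplying by $\sinh v$ and integrating in $v$
gives
$$
\cosh(\alpha v)-1=\frac{\alpha\sin\pi\alpha}{\pi}\int_0^\infty
\big(1-e^{-r(\cosh v-1)}\big)\,e^{-r}K_\alpha(r)\,\frac{dr}r .
$$
The right-hand side is the Laplace exponent, at $\cosh v-1$, of a
subordinator $(S_\zeta)_{\zeta\ge0}$. Its L\'evy measure is infinite, so
$S_\zeta>0$ almost surely for $\zeta>0$. Replacing $v$ with $v/b$, we
get
$$
e^{-\zeta\cosh(v/a)}
=\E\big[e^{S_\zeta-\zeta}\,e^{-S_\zeta\cosh(v/b)}\big].
$$
Given $x$, put $\zeta=\zeta_a(x)$ and define $Y\in\R^2$ by
$\Sigma Y=\Sigma x$ and $\zeta_b(Y)=S_\zeta$. By (\ref{N2}), equation
(\ref{mix}) holds with
$R(x,\cdot)=\alpha\,\E[e^{S_\zeta-\zeta};\,Y\in\cdot\,]$.

\subsection{Three Particles}

Let $N=3$ and $b=1$, and let $a=k\ge2$ be an integer. First take
$\nu\in H$, so that $\psi_\nu(x)$ depends only on the gaps $r=x_2-x_1$
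and $r'=x_3-x_2$. Bump's formula \cite{Bum84} states that, for
$s,s'>\max_j|\nu_j|$,
$$
\cM_\nu(s,s'):=\iint e^{-sr-s'r'}\psi_\nu(-r,0,r')\,dr\,dr'
=\frac{\prod_{j=1}^3\Gamma(s+\nu_j)\Gamma(s'-\nu_j)}{\Gamma(s+s')} .
$$
The same transform of $\psi^k_\nu$ is $k^2\cM_{k\nu}(ks,ks')$. By the
Gauss multiplication formula it equals
\begin{equation}
C_k\,k^{2k(s+s')}\,
\frac{\cM_\nu(s,s')\prod_{l=1}^{k-1}\prod_{j=1}^3
\Gamma(s+\frac lk+\nu_j)\,\Gamma(s'+\frac lk-\nu_j)}
{\prod_{l=1}^{k-1}\Gamma(s+s'+\frac lk)}
\label{Gauss}
\end{equation}
with a constant $C_k>0$. By (\ref{B1}) and (\ref{B2}), the numerator of
the fraction is
$$
\int e^{sz^0_1-s'z^0_3}\prod_{l=1}^{k-1}
\cB_{s+l/k}(z^{2l-2},z^{2l-1})\,\cB_{s'+l/k}(z^{2l},z^{2l-1})\;
\psi_\nu(z^{2k-2})\,dz,
$$
where the integral is over $z^0,\dots,z^{2k-2}\in\R^3$ with $z^0_2=0$.

We cancel the denominator by performing $k-1$ of these integrations. For
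$1\le l\le k-1$ let $v_l=-z^{l-1}_3$ if $l$ is odd, and $v_l=z^{l-1}_1$
if $l$ is even. From the form of $\cB$, the variable $v_l$ enters the
integrand only through
$$
\exp\big((s+s'+l/k)v_l-A_le^{v_l}\big).
$$
Here $A_1=e^{z^1_3}$, $A_l=e^{z^{l-2}_3}+e^{z^l_3}$ for odd $l\ge3$, and
$A_l=e^{-z^{l-2}_1}+e^{-z^l_1}$ for even $l$. No $A_l$ involves any of
$v_1,\dots,v_{k-1}$. The integral over $v_l$ is
$\Gamma(s+s'+l/k)A_l^{-s-s'-l/k}$, so the denominator of (\ref{Gauss})
cancels.

What remains depends on $s$ and $s'$ only through a factor
$e^{-sr-s'r'}$, where $r$ and $r'$ are real functions of the other
variables. Pushing forward to $(r,r',y)$ with $y=z^{2k-2}$, we find a
positive measure $m$, independent of $s,s'$ and $\nu$, such that
(\ref{Gauss}) equals $\int e^{-sr-s'r'}\psi_\nu(y)\,m(dr,dr',dy)$. By
uniqueness of Laplace transforms,
$$
\psi^k_\nu(-r,0,r')\,dr\,dr'=\int_{y\in\R^3}\psi_\nu(y)\,m(dr,dr',dy),
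\qquad\nu\in H .
$$
Disintegrate the measure $\psi_0(y)m$ over $(r,r')$ and use convexity in
$\nu$ as in Section \ref{sec:equiv}. This gives (\ref{mix}) for almost
every $x$ and all $\nu\in H$. Finally translate $y$ along $\1$ so that
$\Sigma y=\Sigma x$. By (\ref{shift}), this preserves (\ref{mix}) for
$\nu\in H$ and extends it to all $\nu\in\R^3$. \qed

\begin{thebibliography}{99}

\bibitem{ABO23}
Arista, J., Bisi, E., O'Connell, N.:
Matrix Whittaker processes. arXiv:2203.14868

\bibitem{Bab03}
Babelon, O.:
Equations in dual variables for Whittaker functions.
Lett. Math. Phys. {\bf 65}, 229--240 (2003)

\bibitem{Bha26}
Bhattacharya, A.:
Changing parameters in Hall--Littlewood functions: single column.
arXiv:2612.08773

\bibitem{BDHT26}
Bhattacharya, A., Dai, Z., Hou, Q., Tong, E.:
Changing parameters in Hall--Littlewood functions. arXiv:2610.41155

\bibitem{Bla53}
Blackwell, D.:
Equivalent comparisons of experiments.
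Ann. Math. Statist. {\bf 24}, 265--272 (1953)

\bibitem{BC14}
Borodin, A., Corwin, I.:
Macdonald processes.
Probab. Theory Relat. Fields {\bf 158}, 225--400 (2014)

\bibitem{Bum84}
Bump, D.:
Automorphic Forms on ${\rm GL}(3,\R)$.
Lecture Notes in Mathematics, vol. 1083. Springer, Berlin (1984)

\bibitem{CC24}
Cafasso, M., Claeys, T.:
Biorthogonal measures, polymer partition functions, and random matrices.
arXiv:2401.10130

\bibitem{DF90}
Diaconis, P., Fill, J.A.:
Strong stationary times via a new form of duality.
Ann. Probab. {\bf 18}, 1483--1522 (1990)

\bibitem{GLO08}
Gerasimov, A., Lebedev, D., Oblezin, S.:
Baxter operator and Archimedean Hecke algebra.
Commun. Math. Phys. {\bf 284}, 867--896 (2008)

\bibitem{GR07}
Gradshteyn, I.S., Ryzhik, I.M.:
Table of Integrals, Series, and Products, 7th edn.
Academic Press, Amsterdam (2007)

\bibitem{HS88}
Hironaka, Y., Sato, F.:
Spherical functions and local densities of alternating forms.
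Amer. J. Math. {\bf 110}, 473--512 (1988)

\bibitem{IS16}
Imamura, T., Sasamoto, T.:
Determinantal structures in the O'Connell--Yor directed random polymer
model. J. Stat. Phys. {\bf 163}, 675--713 (2016)

\bibitem{IM65}
Iwahori, N., Matsumoto, H.:
On some Bruhat decomposition and the structure of the Hecke rings of
$p$-adic Chevalley groups.
Publ. Math. IH\'ES {\bf 25}, 5--48 (1965)

\bibitem{Kat12}
Katori, M.:
System of complex Brownian motions associated with the O'Connell process.
J. Stat. Phys. {\bf 149}, 411--431 (2012)

\bibitem{Mac95}
Macdonald, I.G.:
Symmetric Functions and Hall Polynomials, 2nd edn.
Oxford University Press, Oxford (1995)

\bibitem{OCo12}
O'Connell, N.:
Directed polymers and the quantum Toda lattice.
Ann. Probab. {\bf 40}, 437--458 (2012)

\bibitem{RV13}
Rains, E.M., Vazirani, M.J.:
Deformations of permutation representations of Coxeter groups.
J. Algebraic Combin. {\bf 37}, 455--502 (2013)

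\bibitem{RV21}
R\"osler, M., Voit, M.:
Sonine formulas and intertwining operators in Dunkl theory.
Int. Math. Res. Not. (2021)

\bibitem{Sch06}
Schwer, C.:
Galleries, Hall--Littlewood polynomials, and structure constants of the
spherical Hecke algebra.
Int. Math. Res. Not. (2006)

\bibitem{SVP24}
Shen, J., Van Peski, R.:
Non-Archimedean GUE corners and Hecke modules. Preprint (2024)

\bibitem{Sim16}
Simon, T.:
Total positivity in stable semigroups.
Constr. Approx. {\bf 44}, 103--120 (2016)

\end{thebibliography}
\end{document}
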